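\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,theorem,natbib}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mspe}{\mathrm{MSPE}}
\newcommand{\imspe}{\mathrm{IMSPE}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\E}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\proofend}{\hfill$\square$}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theorembodyfont{\rm}
\newtheorem{ex}[thm]{Example}

\title{On the optimal directions for the prediction of complex and multivariate Ornstein-Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A station monitoring the Chandler wobble through its latitude sees only one real projection of a complex process. We study the resulting design problem for a $p$-dimensional Ornstein-Uhlenbeck (OU) process: each observation is a single projection, and both its time and its direction can be chosen. For the complex OU process with known mean and its analogues in higher dimensions, one rule for the directions minimizes the prediction error at every point and maximizes the entropy, whatever the times. Under this rule independent coordinates are never mixed. We then show that this behaviour is exceptional. For a general OU process with noise matrix $S$, the least integrated mean square prediction error from $n$ observations is asymptotically $\kappa(S)(\tr S)^2/n$. Sampling the principal coordinates separately gives the constant $1/6$, and this is optimal if and only if $S$ is a multiple of the identity. The infimum of $\kappa(S)$ over all dimensions is the Karhunen-Lo\`eve constant $1/\pi^2$, and we characterize the spectra along which it is approached.
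\end{abstract}

\section{Introduction}
\label{sec:intro}

The complex Ornstein-Uhlenbeck (OU) process is Kolmogorov's model for the random part of the motion of the Earth's pole \citep{aks}. \citet{sb} studied designs for its prediction under the integrated mean square prediction error (IMSPE) and entropy criteria, assuming that both coordinates are recorded at each design point. A classical measurement of polar motion, however, is one real number: the change in the latitude of a station is the projection of the displacement of the pole on the meridian of that station \citep{lambeck}. This suggests a question. If $n$ real projections can be recorded, at which times and in which directions should they be taken? In particular, is it ever useful to record a mixture of independent coordinates?

Exact optimal times are known for the real OU process \citep{baz}, for some collocated bivariate models \citep{dmk}, and for product designs in separable space-time models \citep{ds}. Designs for estimating the parameters of the complex process were obtained by \citet{bszs}. Designs in which different coordinates have different sites are investigated by \citet{lz} and \citet{cfw}, and \citet{mgr} sample independent Brownian motions at different rates. In these works the observed coordinates are fixed in advance. Free measurement vectors appear in Kalman filtering, where \citet{jcs} optimize them for a single update, and modulated sums of channels are sampled by \citet{ar} to recover bandlimited ensembles of low rank. For scalar Brownian motion it is classical that $n$ point values give an IMSPE of about $1/(6n)$, whereas $n$ arbitrary linear functionals give $1/(\pi^2n)$ \citep[see][]{ritter}. We are not aware of earlier results on the joint optimization of times and directions for interpolation.

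We solve this problem for every sample size for the complex OU process with known mean, and find that mixing is useless. As soon as the noise is not isotropic, however, mixing improves the leading constant of the IMSPE, even for two independent coordinates. In high dimension it can close the whole gap between $1/6$ and $1/\pi^2$, although no observation involves any averaging over time.

Section \ref{sec:model} introduces the model. Sections \ref{sec:imspe} and \ref{sec:ent} treat the two criteria for the complex process, and Section \ref{sec:general} deals with general noise. Numerical values and conclusions follow in Sections \ref{sec:num} and \ref{sec:concl}. The proofs are collected in the Appendix.

\section{Ornstein-Uhlenbeck process observed along directions}
\label{sec:model}

Let $Z(t)=m+Y(t)$, where $m\in\R^p$ and $Y$ is the stationary solution of
\begin{equation}
\label{sde}
\mathrm dY(t)=AY(t)\dd t+S\dd\mathcal W(t).
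\end{equation}
Here $\mathcal W$ is a standard Brownian motion in $\R^p$, the eigenvalues of $A$ have negative real parts, and $S$ is symmetric with eigenvalues $s_1\ge\dots\ge s_p>0$. The matrices $A$ and $S$ are known. We call the process \emph{circular} if
\[
S=\sigma\I_p,\qquad A=-\lambda\I_p+\Omega,\qquad \Omega^\top=-\Omega,\quad\lambda>0,
\]
and in Sections \ref{sec:imspe} and \ref{sec:ent} we normalize it by $\sigma^2=2\lambda$. For $p=2$ the matrix $\e^{\Omega t}$ is the rotation by an angle $\omega t$, and $Y_1+\ii Y_2$ is the complex OU process with damping $\lambda$ and frequency $\omega$.

A \emph{design} of size $n$ consists of times $0\le t_1\le\dots\le t_n\le1$ and unit vectors $u_1,\dots,u_n$. It yields the real observations
\[
y_k=u_k^\top Z(t_k),\qquad k=1,\dots,n.
\]
A \emph{complete observation} of $Z(t)$ counts as $p$ observations. Thus the designs of \citet{sb} with $r$ sites are particular designs of size $2r$.

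Let $\widehat Z(x)$ be the conditional expectation of $Z(x)$ if $m$ is known, and the best linear unbiased predictor if $m$ is unknown. We put
\[
\mspe(x):=\E\big|Z(x)-\widehat Z(x)\big|^2,\qquad \imspe:=\int_0^1\mspe(x)\dd x,
\]
with the value $\infty$ if there is no unbiased predictor.

\section{Optimal directions with respect to the IMSPE criterion}
\label{sec:imspe}

For a circular process the coordinates of $X(t):=\e^{-\Omega t}Y(t)$ in any orthonormal basis $e_1,\dots,e_p$ are independent real OU processes with covariance $\e^{-\lambda|t|}$. We call a design \emph{cyclic} if it observes these coordinates in turn, that is,
\[
u_k=\pm\e^{\Omega t_k}e_j\quad\text{whenever}\quad k\equiv j\pmod p.
\]
For the complex process this means that the $k$th direction has angle $\varphi_0+\omega t_k+k\pi/2$ modulo $\pi$. We use the conventions $t_k=-\infty$ for $k\le0$, $t_k=\infty$ for $k>n$, and $\coth\infty=1$.

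\begin{thm}
\label{thm:mspe}
Consider a circular process with known mean. For every design and every $x\notin\{t_1,\dots,t_n\}$,
\begin{equation}
\label{pointwise}
\mspe(x)\ge\sum_{k:\ t_k<x<t_{k+p}}\frac{2}{\coth\big(\lambda(x-t_k)\big)+\coth\big(\lambda(t_{k+p}-x)\big)}.
\end{equation}
A cyclic design with the same times gives equality for all such $x$.

Consequently, if $n=pr+q$ with $0\le q<p$, the IMSPE is minimized by observing $q$ coordinates of $X$ on an optimal $(r+1)$-point design for the real OU process, and the others on an optimal $r$-point design. In particular, for $n=pr$ a design of $r$ complete observations is optimal among all designs of size $n$.
\end{thm}

The optimal designs for the real process are symmetric and have equal interior gaps; see \citet[Theorem 3.5]{ds}. Since \eqref{pointwise} holds pointwise, cyclic directions are also optimal for every weighted IMSPE and for the maximal MSPE.

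\section{Optimal information gain}
\label{sec:ent}

The entropy criterion \citep{sw} maximizes $\frac n2\ln(2\pi\e)+\frac12\ln\det C$, where $C$ is the covariance matrix of $y_1,\dots,y_n$.

\begin{thm}
\label{thm:ent}
For a circular process and every design,
\begin{equation}
\label{det}
\det C\le\prod_{k=1}^{n-p}\Big(1-\e^{-2\lambda(t_{k+p}-t_k)}\Big),
\end{equation}
with equality for cyclic designs. For $n=pr$, $r\ge2$, the entropy is maximized by complete observations at the equidistant points $0,1/(r-1),\dots,1$.
\end{thm}

\begin{ex}
A single station observes the real part of the complex process. This has the damped cosine covariance $\e^{-\lambda|t|}\cos(\omega t)$, which is not Markov for $\omega\ne0$. Take $n$ observations in $[0,nd]$. Inequality \eqref{det} holds on any interval, so Jensen's inequality gives
\[
\limsup_{n\to\infty}n^{-1}\ln\det C\le\ln\big(1-\e^{-4\lambda d}\big).
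\]
A design with a fixed direction is cyclic when all its gaps are odd multiples of the quarter period $\Delta=\pi/(2|\omega|)$. Hence, if $d/\Delta$ is an odd integer, equidistant sampling has the largest possible entropy rate. If $d/\Delta$ is an even integer, the largest rate is attained by alternating the gaps $d-\Delta$ and $d+\Delta$, while equidistant sampling gives only $\ln(1-\e^{-2\lambda d})$. This is an optimality property of the quadrature sampling used in signal processing \citep{gp}.
\end{ex}

\section{Optimal design for general noise}
\label{sec:general}

We return to the general model \eqref{sde}. Three benchmarks follow from Lemma \ref{lem:red} and the remark after it. As $n\to\infty$, the least value of $n\cdot\imspe$ tends to
\begin{equation}
\label{bench}
\frac{p\tr(S^2)}{6},\qquad\frac{(\tr S)^2}{6},\qquad\frac{(\tr S)^2}{\pi^2},
\end{equation}
respectively, for complete observations, for \emph{coordinatewise} designs (all $u_k$ belong to a fixed orthonormal eigenbasis of $S$), and for $n$ arbitrary continuous linear functionals of the whole path. The last value is the Karhunen-Lo\`eve bound.

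Let $\mathcal I_n$ be the infimum of the IMSPE over all designs of size $n$.

\begin{thm}
\label{thm:iso}
The limit
\[
\kappa(S):=\lim_{n\to\infty}\frac{n\,\mathcal I_n}{(\tr S)^2}
\]
exists. It depends only on the ratios $s_1:\dots:s_p$, and it is the same for known and for unknown mean. Moreover, $\kappa(S)\le1/6$, with equality if and only if $s_1=\dots=s_p$.
\end{thm}

The improvement comes from a simple design. Let $p=2$, $S=\operatorname{diag}(s_1,s_2)$ and $\tau>0$. At equidistant times observe alternately
\begin{equation}
\label{alt}
Z_1/s_1+\tau Z_2/s_2\qquad\text{and}\qquad Z_1/s_1-\tau Z_2/s_2 .
\end{equation}
This \emph{alternating design}, supplemented by $o(n)$ complete observations, gives
\begin{equation}
\label{altvalue}
\lim_{n\to\infty}n\,\mathcal I_n\le s_1^2h(\tau)+s_2^2h(1/\tau),\qquad h(\tau):=\frac{2+3\tau+3\tau^2}{12(1+\tau)}.
\end{equation}
Whenever $s_1\ne s_2$, a suitable $\tau$ makes the right-hand side smaller than $(s_1+s_2)^2/6$.

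How close mixing can come to the Karhunen-Lo\`eve bound is governed by the largest share of $\tr S$ carried by one octave of the spectrum,
\[
\delta(S):=\frac1{\tr S}\,\max_{s>0}\sum_{j:\ s\le s_j<2s}s_j .
\]

\begin{thm}
\label{thm:kl}
For every $p$ and $S$,
\[
1+\frac{\delta(S)^3}{1152}\ \le\ \pi^2\kappa(S)\ \le\ 1+12\sqrt{\delta(S)}.
\]
Thus, along any sequence of models of arbitrary dimensions, $\kappa(S)\to1/\pi^2$ if and only if $\delta(S)\to0$.
\end{thm}

\begin{ex}
Let $s_j=1/j$, $j=1,\dots,p$. An octave whose largest eigenvalue is $1/j$ contains at most $j$ eigenvalues, so $\delta(S)\le1/\ln p$, and $\kappa(S)\to1/\pi^2$ as $p\to\infty$. Therefore both constants in
\[
1/\pi^2<\kappa(S)\le1/6
\]
are best possible.
\end{ex}

The upper bound in Theorem \ref{thm:kl} uses frequency division multiplexing. Each pair of coordinates is modulated by its own carrier, and the sum is sampled. Such a scheme usually needs a low-pass filter for each channel, which is not available here. We choose the amplitudes so that coordinates with very different noise levels hardly interfere, and place the carriers at random so that similar coordinates are rarely neighbours.

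\section{Numerical illustration}
\label{sec:num}

Table \ref{tab} evaluates \eqref{bench} and \eqref{altvalue} for $p=2$. Most of the gain over complete observations comes from unequal sampling rates. The alternating design adds up to about one per cent.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
$s_1$&1&2&5&10\\\hline
complete observations&0.6667&1.6667&8.6667&33.6667\\
coordinatewise&0.6667&1.5000&6.0000&20.1667\\
alternating&0.6667&1.4958&5.9292&19.9256\\\hline
value of $\tau$ used&1&3/5&1/4&1/7\\\hline
\end{tabular}
\caption{Asymptotic values of $n\cdot\imspe$ for $p=2$ and $s_2=1$.}
\label{tab}
\end{table}

\begin{ex}
\label{ex:two}
In higher dimension two noise levels already give a larger gain. Let $S$ have the eigenvalue $5q$ with multiplicity $2$ and the eigenvalue $3$ with multiplicity $2q$. As shown at the end of the Appendix,
\[
\limsup_{q\to\infty}\kappa(S)\le\frac{544-50\pi}{256\pi^2}\approx0.1531,
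\]
which is $8\%$ below the coordinatewise constant.
\end{ex}

\section{Conclusions}
\label{sec:concl}

For the complex OU process the optimal direction rotates with the process and makes an additional quarter turn after each observation. Recording both coordinates together, as \citet{sb} do, loses nothing in entropy or in the known-mean IMSPE. For general OU processes, sampling the principal coordinates separately is asymptotically optimal exactly when the noise is isotropic. At the other extreme, projections at single instants approach the efficiency of arbitrary linear measurements exactly when no octave carries a substantial share of $\tr S$.

We have not determined the exact value of $\kappa(S)$ for non-isotropic noise, and the exponents of $\delta$ in Theorem \ref{thm:kl} do not match. The finite-sample IMSPE optimum with unknown mean, and the effect of measurement errors, also remain open.

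\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:mspe}}

Since $\e^{\Omega t}$ is orthogonal, we may replace $Z$ by $X$ and $u_k$ by $\e^{-\Omega t_k}u_k$. So in this proof and the next one $y_k=u_k^\top X(t_k)$.

\begin{lem}
\label{lem:age}
Let $0\le\ell\le n$, $x\ge t_\ell$ and $1\le j\le p$. The $j$th smallest eigenvalue of $\cov\big(X(x)\mid y_1,\dots,y_\ell\big)$ is at least $1-\e^{-2\lambda(x-t_{\ell-j+1})}$, with equality for cyclic designs.
\end{lem}

\noindent\emph{Proof.} Denote the bound by $b$. Given the whole path up to time $t_{\ell-j+1}$, the covariance of $X(x)$ is $b\,\I_p$. Hence, given only the $y_k$ with $k\le\ell-j+1$, it is at least $b\,\I_p$. Conditioning on the remaining observations subtracts a matrix of rank at most $j-1$, so the bound follows from the min-max principle. In a cyclic design the independent coordinates of $X$ were last observed at the times $t_\ell,\dots,t_{\ell-p+1}$, which gives equality. \proofend

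\medskip
Let $t_\ell<x<t_{\ell+1}$. Let $F$ and $G$ be the conditional covariances of $X(x)$ given the observations before $x$ and after $x$, respectively. Both are at most $\I_p$, and both are positive definite by Lemma \ref{lem:age} and the reversibility of $X$. The two groups of observations are conditionally independent given $X(x)$. By Bayes' formula the conditional covariance given all observations is therefore $(F^{-1}+G^{-1}-\I_p)^{-1}$, which is the two-filter formula of smoothing theory \citep{fp}. Thus
\[
\mspe(x)=\tr\big[(P+Q)^{-1}\big],\qquad P:=F^{-1}-\tfrac12\I_p,\quad Q:=G^{-1}-\tfrac12\I_p .
\]
Let $\alpha_1\ge\dots\ge\alpha_p>0$ and $\beta_1\ge\dots\ge\beta_p>0$ be the eigenvalues of $P$ and $Q$. Lemma \ref{lem:age} gives
\[
\alpha_j\le\tfrac12\coth\big(\lambda(x-t_{\ell-j+1})\big),\qquad\beta_j\le\tfrac12\coth\big(\lambda(t_{\ell+j}-x)\big).
\]
By Lidskii's theorem \citep[Section III.4]{bhatia}, the eigenvalues of $P+Q$ majorize the vector $(\alpha_j+\beta_{p+1-j})_{j=1}^p$. As $z\mapsto1/z$ is convex,
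\[
\mspe(x)\ge\sum_{j=1}^p\frac1{\alpha_j+\beta_{p+1-j}},
\]
and the substitution $k=\ell-j+1$ yields \eqref{pointwise}.

The $k$th term of \eqref{pointwise} is the conditional variance at $x$ of a real OU process whose nearest observations are at $t_k$ and $t_{k+p}$. Hence cyclic designs give equality. For the same reason, the integral of the right-hand side is the sum of the IMSPEs of the $p$ scalar designs $\{t_k:1\le k\le n,\ k\equiv j \pmod p\}$. Of these, $q$ have $r+1$ points and the rest have $r$ points. Minimizing each separately gives a lower bound, and the stated design attains it. \proofend

\subsection{Proof of Theorem \ref{thm:ent}}

By continuity we may assume that the times are distinct. Put
\[
F_k:=\cov\big(X(t_k)\mid y_1,\dots,y_{k-1}\big),\qquad G_k:=\cov\big(X(t_k)\mid y_1,\dots,y_k\big),
\]
and let $0=g_{k,1}<g_{k,2}\le\dots\le g_{k,p}$ be the eigenvalues of $G_k$. The Schur complement formula, in an orthonormal basis containing $u_k$, gives
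\[
\operatorname{Var}(y_k\mid y_1,\dots,y_{k-1})=u_k^\top F_ku_k=\frac{\det F_k}{g_{k,2}\cdots g_{k,p}}.
\]
With $\varrho_k:=\e^{-2\lambda(t_{k+1}-t_k)}$ we have $F_{k+1}=\varrho_kG_k+(1-\varrho_k)\I_p$. This also holds for $k=n$ if we set $F_{n+1}:=\I_p=F_1$, because $\varrho_n=0$. Multiplying the conditional variances, we obtain
\[
\det C=\prod_{k=1}^n\frac{\det F_{k+1}}{g_{k,2}\cdots g_{k,p}}=\prod_{k=1}^n\bigg[(1-\varrho_k)\prod_{j=2}^p\Big(\varrho_k+\frac{1-\varrho_k}{g_{k,j}}\Big)\bigg].
\]
This decreases in each $g_{k,j}$, and by Lemma \ref{lem:age} a cyclic design minimizes all $g_{k,j}$ simultaneously. For a cyclic design the conditional variance of $y_k$ is $1-\e^{-2\lambda(t_k-t_{k-p})}$, which proves \eqref{det}.

Finally, $\sum_{k=1}^{n-p}(t_{k+p}-t_k)\le p$, and $d\mapsto\ln(1-\e^{-2\lambda d})$ is increasing and concave. For $n=pr$ the bound is therefore largest when all $t_{k+p}-t_k$ equal $1/(r-1)$, as they do for equidistant complete observations. \proofend

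\subsection{Proof of Theorem \ref{thm:iso}}

After an orthogonal change of coordinates, $S$ is diagonal. Let $B$ be a standard Brownian bridge on $[0,1]$ with values in $\R^p$. For observations $u_k^\top B(t_k)$, $k\le n$, put
\begin{equation}
\label{J}
J:=\sum_{j=1}^ps_j^2\int_0^1\operatorname{Var}\big(B_j(x)\mid u_k^\top B(t_k),\ k\le n\big)\dd x,
\end{equation}
and let $b_n$ be the infimum of $J$. The lengths of the vectors $u_k$ play no role here.

\begin{lem}
\label{lem:red}
The limit $c(S):=\lim nb_n$ exists, and $n\,\mathcal I_n\to c(S)$ for known and for unknown mean.
\end{lem}

\noindent\emph{Proof.} Divide $[0,1]$ into $M$ equal cells, observe $B$ completely at the division points, and place a scaled copy of a design of size $r$ in each cell. By the Markov property and scaling, $b_{M(r+p)}\le b_r/M$. Since $b_n$ is non-increasing, $\limsup nb_n\le(r+p)b_r$ for every $r$. Hence the limit exists.

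The Cameron-Martin space of $Y$ is $H^1([0,1],\R^p)$ with the norm
\[
\|f\|^2=f(0)^\top\cov(Y(0))^{-1}f(0)+\big\|S^{-1}(f'-Af)\big\|_2^2 .
\]
Let $\mathcal N$ be the subspace on which all the observed functionals vanish. For known mean, the error variance of $v^\top\widehat Z(x)$ is
\begin{equation}
\label{var}
\sup\big\{(v^\top f(x))^2:\ f\in\mathcal N,\ \|f\|\le1\big\}.
\end{equation}
For unknown mean the same formula holds with the seminorm $\|f\|_*:=\min_{a\in\R^p}\|f-a\|$. Indeed, the errors of linear unbiased predictors are exactly those linear extensions of $f\mapsto v^\top f(x)$ from $\mathcal N$ which vanish on constants. The variance of such an extension is its squared dual norm with respect to $\|\cdot\|_*$, so the Hahn-Banach theorem applies. Formula \eqref{var} also holds for $B$, whose Cameron-Martin space is $H_0^1([0,1],\R^p)$ with the norm $\|g'\|_2$.

Suppose that a design contains complete observations at $0,1/M,\dots,1$, and let $f=Sg\in\mathcal N$. Then $\|g\|_2\le\|g'\|_2/(\pi M)$, and $g'$ is orthogonal to constants. With $\varepsilon:=\|S^{-1}AS\|/(\pi M)$ it follows that
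\[
(1-\varepsilon)\|g'\|_2\le\|f\|_*\le\|f\|\le(1+\varepsilon)\|g'\|_2 .
\]
For $\varepsilon<1$ we conclude that $(1+\varepsilon)^{-2}J\le\imspe\le(1-\varepsilon)^{-2}J$, where $J$ is computed for the directions $Su_k$. Any design of size $n$ can be supplemented by such a grid with $M=\lfloor\sqrt n\rfloor$, which increases neither criterion. So for $n':=n+p(M+1)$,
\[
\mathcal I_{n'}\le(1+o(1))b_n,\qquad b_{n'}\le(1+o(1))\mathcal I_n .
\]
Both sequences are monotone and $n'/n\to1$, so the lemma follows. \proofend

\medskip
The same comparison applies to the three classes in \eqref{bench}, since each is closed under adding complete observations. A scalar bridge observed at $r$ points has least integrated error $1/(6(r+1))$, which gives the first two values. The third comes from summing all but the $n$ largest of the Karhunen-Lo\`eve eigenvalues $s_j^2/(\pi k)^2$ of $SB$.

By \eqref{J}, $c$ is homogeneous of degree two and non-decreasing in each $s_j$. It does not decrease when a coordinate is appended, because revealing the path of the new coordinate leaves a design for the old ones. Splitting the observations between two blocks of coordinates in the best proportion gives
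\begin{equation}
\label{sub}
\sqrt{c(S_1\oplus S_2)}\le\sqrt{c(S_1)}+\sqrt{c(S_2)}.
\end{equation}
Since $c(s)=s^2/6$ for $p=1$, we get $\kappa(S)\le1/6$. Theorem \ref{thm:mspe} with $n=pr$ shows that $c(\sigma\I_p)=p^2c(\sigma)$, that is, $\kappa(\sigma\I_p)=1/6$. In view of \eqref{sub}, it remains to prove strict inequality for $p=2$ and $s_1>s_2$.

Observe $B_1(k/N)-(-1)^k\tau B_2(k/N)$ for $k=1,\dots,N-1$, which corresponds to \eqref{alt}. The prediction error at $k/N$ has the form $\xi_kv_k$, where $v_k:=(\tau,(-1)^k)^\top/\sqrt{1+\tau^2}$ and $\xi_0=\xi_N=0$. The density of $(\xi_1,\dots,\xi_{N-1})$ is proportional to
\[
\exp\Big(-\frac N2\sum_{k=0}^{N-1}|\xi_{k+1}v_{k+1}-\xi_kv_k|^2\Big).
\]
Its covariance matrix is thus $(NT)^{-1}$, where $T$ is tridiagonal with diagonal entries $2$ and off-diagonal entries $\rho:=(1-\tau^2)/(1+\tau^2)$. The eigenvalues of $T$ are $2+2\rho\cos(\pi k/N)$, so
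\[
\sum_k\E\xi_k^2\to g_0:=\frac1{2\sqrt{1-\rho^2}}=\frac{1+\tau^2}{4\tau},\qquad
\sum_k\E\xi_k\xi_{k+1}\to g_1:=-g_0\frac{1-\tau}{1+\tau}.
\]
The second limit is trivial for $\rho=0$, and otherwise follows from $\tr(TT^{-1})=N-1$, which gives $2g_0+2\rho g_1=1$.

On each cell the error is the linear interpolant of the errors at the endpoints plus an independent bridge. The bridge has integrated variance $1/(6N^2)$ per coordinate. The square of a linear function with endpoint values $a,b$ has integral $(a^2+ab+b^2)/(3N)$. Hence $N$ times the integrated errors of $B_1$ and $B_2$ tend to
\[
\frac16+\frac{\tau^2(2g_0+g_1)}{3(1+\tau^2)}=h(\tau)\qquad\text{and}\qquad\frac16+\frac{2g_0-g_1}{3(1+\tau^2)}=h(1/\tau).
\]
This proves \eqref{altvalue}. Bringing the fractions to a common denominator shows that
\[
H(\tau):=\frac1{h(\tau)}+\frac1{h(1/\tau)}=6+\frac{6\tau(1-\tau)^2}{(2+3\tau+3\tau^2)(3+3\tau+2\tau^2)}.
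\]
The ratio $h(1/\tau)/h(\tau)$ equals $1$ at $\tau=1$ and tends to $\infty$ as $\tau\to0$. So there is $\tau\in(0,1)$ with $s_1h(\tau)=s_2h(1/\tau)$, and for this $\tau$
\[
c(S)\le s_1^2h(\tau)+s_2^2h(1/\tau)=\frac{(s_1+s_2)^2}{H(\tau)}<\frac{(s_1+s_2)^2}{6}.
\]
\proofend

\subsection{Proof of Theorem \ref{thm:kl}}

We normalize $\tr S=1$, so that $\kappa(S)=c(S)$, and write $\delta=\delta(S)$.

\medskip\noindent\emph{Lower bound.}
Let $\phi_k(t):=\sqrt2\sin(\pi kt)/(\pi k)$. The functions $\phi_ke_j$, where $e_j$ is the $j$th coordinate vector, form an orthonormal basis of $H_0^1([0,1],\R^p)$. Fix a design of size $n$ for $B$, let $\Pi$ be the orthogonal projection onto its null space $\mathcal N$, and put $x_{jk}:=\|\Pi(\phi_ke_j)\|^2\in[0,1]$. This is the conditional variance of the corresponding standardized Karhunen-Lo\`eve coefficient. Hence
\[
J=\sum_{j,k}\mu_{jk}x_{jk},\qquad\mu_{jk}:=\frac{s_j^2}{\pi^2k^2},\qquad\sum_{j,k}(1-x_{jk})=\operatorname{codim}\mathcal N\le n .
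\]
With $\mu:=(\pi n)^{-2}$ we obtain
\begin{equation}
\label{lagr}
J\ge\sum_{j,k}\big(\mu_{jk}x_{jk}+\mu(1-x_{jk})\big)-\mu n\ge\Big[\sum_{j,k}\min(\mu_{jk},\mu)-\mu n\Big]+\sum_{j,k}(\mu_{jk}-\mu)_+x_{jk}.
\end{equation}
Comparison with an integral gives $\sum_k\min(s_j^2/k^2,n^{-2})\ge2s_j/n-n^{-2}$. So the expression in square brackets is at least $(1-p/n)/(\pi^2n)$.

To bound the last sum, take $s$ attaining the maximum in the definition of $\delta$. Let $D:=\{j:s\le s_j<2s\}$ and $q:=|D|$, so that $\delta/2\le qs\le1$. Divide $[0,1]$ into $M:=\lceil4n/q\rceil$ equal open cells $I_l$ with midpoints $z_l$, and let $n_l$ be the number of observations in $I_l$. Let $V_l$ consist of the vectors supported on $D$ and orthogonal to the directions of these observations. Then $\dim V_l\ge q-n_l$, and the spaces $H_0^1(I_l)\otimes V_l$ are mutually orthogonal subspaces of $\mathcal N$.

Let $1\le k\le ns$, so that $k\le M/4$. The squared norm of the projection of $\phi_k$ onto $H_0^1(I_l)$ is the squared $L^2(I_l)$-distance of $\phi_k'$ from the constants. Keeping only the part of $\phi_k'$ which is odd about $z_l$, we see that it is at least
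\[
2\sin^2(\pi kz_l)\int_{-1/(2M)}^{1/(2M)}\sin^2(\pi ky)\dd y\ge\frac{2k^2}{3M^3}\sin^2(\pi kz_l).
\]
Since $\sum_l\sin^2(\pi kz_l)=M/2$, it follows that
\[
\sum_{j\in D}x_{jk}\ge\frac{2k^2}{3M^3}\sum_l(q-n_l)\sin^2(\pi kz_l)\ge\frac{2k^2}{3M^3}\Big(\frac{qM}2-n\Big)\ge\frac{qk^2}{6M^2}.
\]
For every design, the last sum in \eqref{lagr} is therefore at least
\[
\frac{q}{6\pi^2M^2}\sum_{1\le k\le ns}\Big(s^2-\frac{k^2}{n^2}\Big)=(1+o(1))\frac{(qs)^3}{144\pi^2n}.
\]
As $qs\ge\delta/2$, this gives $\pi^2\kappa(S)\ge1+\delta^3/1152$.

\medskip\noindent\emph{Upper bound, step 1: pairing the coordinates.}
Let $P:=\lceil p/2\rceil$, $R:=\sum_{j=1}^Ps_{2j-1}$ and $a_j:=s_{2j-1}/R$. Since the $s_j$ are ordered, $1\le2R\le1+s_1\le1+\delta$. The $a_j$ sum to $1$, and those lying in any interval $[a,2a)$ sum to at most $2\delta$. By the monotonicity properties of $c$,
\begin{equation}
\label{pair}
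\kappa(S)\le\frac{(1+\delta)^2}{4}\,c(S'),\qquad S':=\operatorname{diag}(a_1,a_1,\dots,a_P,a_P).
\end{equation}
Form the complex bridges $\zeta_j:=B_{2j-1}+\ii B_{2j}$, and expand them as $\zeta_j(t)=\sum_{k\in\mathbb Z}\gamma_{j,k}\e^{2\pi\ii kt}$. Integration by parts shows that the $\gamma_{j,k}$ with $k\ne0$ are uncorrelated and that $\E|\gamma_{j,k}|^2=1/(2\pi^2k^2)$. The series converges in mean square, uniformly in $t$.

\medskip\noindent\emph{Step 2: the design.}
Take any arcs $\Gamma_j=[\theta_j-w_j,\theta_j+w_j]$, $w_j>0$, with disjoint interiors in $\R/\mathbb Z$, and put $\nu_j:=\lfloor N\theta_j\rfloor$. At the times $r/N$, $r=0,\dots,N-1$, observe the real and imaginary parts of
\[
V(t):=\sum_{j=1}^Pa_j^{3/4}\e^{2\pi\ii\nu_jt}\zeta_j(t).
\]
This is a design of size $2N$. Estimate $\gamma_{j,k}$ by zero if $|k|>Nw_j$, and otherwise by
\[
\frac{a_j^{-3/4}}N\sum_{r=0}^{N-1}V(r/N)\,\e^{-2\pi\ii(\nu_j+k)r/N}=\sum_{l=1}^P\Big(\frac{a_l}{a_j}\Big)^{3/4}\sum_{z\in\mathbb Z}\gamma_{l,\,\nu_j-\nu_l+k+zN}.
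\]
The term with $l=j$, $z=0$ is $\gamma_{j,k}$. For large $N$ no other term has second index zero, since $\theta_l\notin\Gamma_j$ for $l\ne j$. By Parseval's identity and the convergence of Riemann sums, $N$ times the integrated mean square error of the resulting predictor of $\zeta_j$ tends to
\[
\frac1{\pi^2w_j}+\frac1{2\pi^2}\sum_{l=1}^P\Big(\frac{a_l}{a_j}\Big)^{3/2}L_{lj},\qquad L_{lj}:=\sum_{z}\int_{-w_j}^{w_j}\frac{\mathrm dy}{(\theta_j-\theta_l+y+z)^2}.
\]
Here $z$ runs over $\mathbb Z$, with $z=0$ omitted when $l=j$. The conditional expectation is at least as accurate as this predictor, so
\begin{equation}
\label{fdm}
\pi^2c(S')\le\sum_j\frac{2a_j^2}{w_j}+\sum_{l,j}a_l^{3/2}a_j^{1/2}L_{lj}.
\end{equation}

\noindent\emph{Step 3: placing the arcs.}
Fix $\eta\in(0,1)$ and let $w_j:=(1-\eta)a_j/2$. The first sum in \eqref{fdm} equals $4/(1-\eta)$. Further, $L_{jj}\le a_j\sum_{z\ne0}(|z|-\frac12)^{-2}=\pi^2a_j$ and $a_j\le2\delta$, so the terms with $l=j$ contribute at most $4\pi^2\delta^2$.

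Choose $P$ independent uniform points on a circle of length $\eta$, and insert an arc of length $2w_j$ at the $j$th point. This produces a circle of length $1$ carrying the arcs $\Gamma_j$. For $l\ne j$, the two stretches separating $\Gamma_l$ from $\Gamma_j$ have lengths at least $\eta U$ and $\eta(1-U)$, where $U$ is uniform on $[0,1]$. On the real line, the integer translates of $\Gamma_j$ on one side of $\theta_l$ therefore begin at distances at least $w_l+\eta(U+z)$, $z=0,1,\dots$, from it. On the other side the same holds with $1-U$ in place of $U$. Hence
\[
\E L_{lj}\le2\int_0^\infty\!\!\int_0^{2w_j}\frac{\mathrm dy\dd u}{(w_l+\eta u+y)^2}=\frac2\eta\ln\Big(1+\frac{2a_j}{a_l}\Big).
\]
For fixed $l$, group the indices $j$ according to the integer $b$ with $2^b\le a_j/a_l<2^{b+1}$. The $a_j$ in each group sum to at most $2\delta$, so
\[
\E\sum_{l\ne j}a_l^{3/2}a_j^{1/2}L_{lj}\le\frac2\eta\sum_{l,j}a_la_j\Big(\frac{a_l}{a_j}\Big)^{1/2}\ln\Big(1+\frac{2a_j}{a_l}\Big)\le\frac{4\delta}\eta\sum_{b\in\mathbb Z}2^{-b/2}\ln\big(1+2^{b+2}\big).
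\]
Bounding the logarithm by $2^{b+2}$ for $b<0$ and by $(b+3)\ln2$ for $b\ge0$ shows that the last series is less than $9.7+12.9<23$. Thus for some placement of the arcs the terms with $l\ne j$ contribute at most $92\delta/\eta$. Combining \eqref{pair} and \eqref{fdm} and minimizing over $\eta$, we get
\[
\pi^2\kappa(S)\le(1+\delta)^2\Big[\big(1+\sqrt{23\delta}\big)^2+\pi^2\delta^2\Big].
\]
If $\sqrt\delta\le0.06$, the expression in square brackets is at most $1+11\sqrt\delta$, and the product is at most $1+12\sqrt\delta$. If $\sqrt\delta>0.06$, then $1+12\sqrt\delta>\pi^2/6$, and the bound follows from Theorem \ref{thm:iso}. \proofend

\subsection{Calculation for Example \ref{ex:two}}

After scaling, $S=S'$ with $a_1=5/8$ and $a_2=\dots=a_{q+1}=3/(8q)$, so $\tr S=2$. Apply \eqref{fdm} with $w_1=1/4$, and with $q$ arcs of half-length $1/(4q)$ tiling the rest of the circle. The first sum is $8(5/8)^2+8(3/8)^2$. Next,
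\[
L_{11}=\int_{-1/4}^{1/4}\Big(\frac{\pi^2}{\sin^2(\pi y)}-\frac1{y^2}\Big)\dd y=8-2\pi,
\]
and $\sum_jL_{lj}\le\int_{|y|>w_l}y^{-2}\dd y=2/w_l$ for every $l$. So the terms with $l,j\ge2$ contribute at most $8(3/8)^2$, and those with $l=1$, $j\ge2$ contribute $O(q^{-1/2})$. Finally, $L_{l1}\le2/\operatorname{dist}(\theta_l,\Gamma_1)$ for $l\ge2$, so these terms contribute $O(q^{-1/2}\ln q)$. Altogether,
\[
4\pi^2\kappa(S)\le(16-2\pi)\frac{25}{64}+16\cdot\frac9{64}+o(1)=\frac{544-50\pi}{64}+o(1).
\]
\proofend

\end{document}
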